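\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,bbm,braket}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{The Zero-Error Capacity of Classical-Quantum Channels with Classical Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the zero-error capacity with classical feedback of every classical-quantum channel with a finite input alphabet and a finite-dimensional output. It vanishes if no two output states are orthogonal, and otherwise it equals the rate $R_\infty$ at which the sphere-packing bound diverges. Shannon's formula of 1956 thus survives, although zero-error list codes are known to fall short of $R_\infty$ on some of these channels. The receiver uses a quantum memory, but no entanglement is shared and only one feedback message is sent. This message is a question whose answer has a length independent of the block-length. For pure-state channels, one noiselessly answered yes/no question gives zero error below $R_\infty$ and exactly the sphere-packing exponent above it. Finally, we exhibit channels on which zero-error list codes reach at most about half of $R_\infty$, even with entanglement.
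\end{abstract}

\section{Introduction}

For a classical channel, three problems have the same answer. The sphere-packing exponent diverges at a rate $R_\infty$ \cite{SGB}. Shannon proved that $R_\infty$ is the zero-error capacity with feedback, provided that some two inputs cannot be confused \cite{Shannon}. Elias proved that it is the limit of the zero-error list-decoding capacities for large list size \cite{Elias}. Elias's theorem implies the direct part of Shannon's: the receiver feeds back the list, and the sender points to the right entry.

For classical-quantum channels, $R_\infty$ was identified by Dalai \cite{Dalai}, and Duan and Winter showed that it is the zero-error capacity assisted by no-signalling correlations \cite{DW}. Feedback was studied by Duan, Severini and Winter \cite{DSW}, who allowed it to be quantum. They characterized when the capacity is positive and gave an entropic upper bound, but left its value open. Recently, Dalai, Girardi and Lami \cite{DGL} found that Elias's theorem fails: on the trine channel, zero-error list codes stop at rate $\log(3/2)$, while $R_\infty=1$. This closes the list-decoding route to Shannon's theorem and raises the question of whether the theorem itself is true. In this paper we prove that it is, for all classical-quantum channels and with purely classical feedback.

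\subsection{Notation and preliminaries}

Logarithms are in base two and $\|\cdot\|$ is the operator norm. A \emph{classical-quantum (CQ) channel} $\WW$ assigns to each letter $x$ of a finite alphabet $\XX$ a state $\rho_x$ on a space $\HH$ of dimension $d<\infty$. We write $\Pi_x$ for the support projector of $\rho_x$, and $\rho_{\bm x}$, $\Pi_{\bm x}$ for the tensor products associated with a word $\bm x\in\XX^n$. The family of non-empty subsets of $[M]=\{1,\dots,M\}$ with at most $L$ elements is denoted by $\PP_L$. The zero-error capacity with lists of size $L$ is $C_{0,L}(\WW)$.

In a code with \emph{classical feedback}, after each channel use the receiver applies an instrument to all the systems it holds and sends the outcome to the sender. Each input letter is a function of the message and of the earlier outcomes. We call $C_{0,F}(\WW)$ the upper limit of $\frac1n\log M$ over such codes with $n$ channel uses, $M$ messages and no errors. Allowing shared entanglement and quantum feedback gives the capacity $C_{0,EF}(\WW)\ge C_{0,F}(\WW)$ of \cite{DSW}.

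We will use a very limited form of interaction, modelled on the two-message protocols of classical interactive communication \cite{Orlitsky}. A \emph{$q$-ary query code} has codewords $\bm x_1,\dots,\bm x_M\in\XX^n$ and a POVM $\{E_h\}$ indexed by the functions $h:[M]\to[q]$. After $\bm x_i$ has been transmitted, the receiver measures with Kraus operators $\sqrt{E_h}$ and feeds back the question $h$. The sender gives the answer $b=h(i)$ over a noiseless link, and the receiver decodes with a POVM $\{D^{h,b}_j\}_{j\in[M]}$. The decoding is correct with probability $\Tr[\rho_{\bm x_i}F_i]$, where $F_i=\sum_h\sqrt{E_h}D_i^{h,h(i)}\sqrt{E_h}$. These operators satisfy
\begin{equation}\label{eq:F}
0\le F_i\le\id,\qquad \sum_i F_i\le q\,\id .
\end{equation}
The final measurements can be chosen to make no errors if
\begin{equation}\label{eq:zero}
\Pi_{\bm x_i}E_h\Pi_{\bm x_j}=0\quad\text{whenever } i\ne j,\ h(i)=h(j),
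\end{equation}
because messages with the same answer then leave orthogonal states. We call $C^{\rm qry}_{0,q}(\WW)$ the zero-error capacity of $q$-ary query codes.

A zero-error list code with list size $q$ yields \eqref{eq:zero}: one picks an $h$ that is injective on the list. When the $\rho_x$ commute the two notions coincide, since zero error and \eqref{eq:F} imply $\sum_i\Pi_{\bm x_i}\le q\id$.

\subsection{Sphere-packing bound and feedback}

By \cite{Dalai} and the minimax theorem, $R_\infty(\WW)=-\log\lambda$ with
\begin{equation}\label{eq:lambda}
\lambda=\max_\sigma\min_x\Tr[\Pi_x\sigma]=\min_P\Big\|\sum_xP(x)\Pi_x\Big\| ,
\end{equation}
where $\sigma$ ranges over states and $P$ over distributions on $\XX$. The converse that we need follows from known arguments: see \cite{WBHK} for adaptive discrimination of CQ channels and \cite[Th.~1]{DGL} for list codes. We include the short proof.

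\begin{thm}\label{th:converse}
A zero-error feedback code of length $n$ for a CQ channel has $M\le2^{nR_\infty}$, even with entanglement and quantum feedback. A zero-error $q$-ary query code has $M\le q\,2^{nR_\infty}$.
\end{thm}

\begin{proof}
Let $\sigma$ be optimal in \eqref{eq:lambda}. For a query code, zero error means $F_i\ge\Pi_{\bm x_i}$. Taking the trace of \eqref{eq:F} against $\sigma^{\otimes n}$ gives $M\lambda^n\le q$.

For feedback codes, put $f(\omega,\tau)=\Tr[\Pi_\omega\tau]$, where $\Pi_\omega$ is the support projector of $\omega$. A quantum channel $\Lambda$ applied to both states cannot decrease $f$, because $\Lambda^\dagger(\Pi_{\Lambda(\omega)})\ge\Pi_\omega$. Fix a message $i$ and run the protocol twice, once on $\WW$ and once on the dummy channel that always outputs $\sigma$. Let $\omega$ and $\tau$ be the joint states of the two parties in these runs. Initially $f=1$.

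A channel use measures the input $x$, appends $\rho_x$ or $\sigma$, and discards $x$. After the measurement $f$ is a sum of terms indexed by $x$, and appending multiplies each term by $\Tr[\Pi_x\sigma]\ge\lambda$. All other steps are the same in both runs. The first run ends with the guess $i$, so the second produces this guess with probability at least $\lambda^n$. In the second run the distribution of the guess does not depend on the message. Hence $M\lambda^n\le1$.
\end{proof}

Our contribution is achievability. We prove the following.
\begin{itemize}
\item For every CQ channel, $C^{\rm qry}_{0,q}\to R_\infty$ as $q\to\infty$, with a gap $O(1/q)$ (Theorem~\ref{th:main}).
\item If two output states are orthogonal, then $C_{0,F}=C_{0,EF}=R_\infty$ (Theorem~\ref{th:feedback}).
\item For pure-state channels, binary query codes have zero error below $R_\infty$, and above it their reliability function is the sphere-packing exponent (Theorem~\ref{th:pure}).
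\end{itemize}
Section~\ref{sec:examples} shows that in general the question cannot be replaced by a list, even with the help of entanglement.

\section{Main results}

\subsection{Achievability bound}

\begin{thm}\label{th:main}
For every CQ channel $\WW$ and every $L\ge1$,
\begin{equation}
C^{\rm qry}_{0,2L}(\WW)\ge R_\infty(\WW)-\frac{\log d}{L+1}.
\end{equation}
\end{thm}

A classical list code splits the output space into orthogonal pieces, one for each list. We will construct pieces that are only nearly orthogonal. The first lemma shows that a question turns this into exact decoding. As in \cite{DGL}, we decompose a Gram matrix and measure through the dual basis. The decomposition there needs small absolute row sums, while here a small operator norm is enough.

\begin{lemma}\label{lem:decoder}
Let $S_1,\dots,S_M$ and $V_A$, $A\in\PP_L$, be subspaces of a finite-dimensional Hilbert space, with
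\begin{equation}\label{eq:cover}
S_i\subseteq\sum_{A\ni i}V_A\qquad\forall i\in[M].
\end{equation}
Let $\Psi$ be the map $(v_A)_A\mapsto\sum_Av_A$ on the external orthogonal sum $\bigoplus_AV_A$, and let $G=\Psi^\dagger\Psi$. If
\begin{equation}\label{eq:riesz}
\|G-\id\|\le(2e)^{-2L},
\end{equation}
then there is a POVM $\{E_h\}$, $h:[M]\to[2L]$, such that $\bra{v}E_h\ket{v'}=0$ whenever $v\in S_i$, $v'\in S_j$, $i\ne j$ and $h(i)=h(j)$.
\end{lemma}

\begin{proof}
Put $q=2L$. For $s\le q$, let $\pi_s$ be the probability that a uniformly random $h$ is injective on a given set of size $s$. Then $\pi_s\ge q!/q^q\ge e^{-q}$. Define $G_h$ blockwise by
\[
(G_h)_{AA'}=\begin{cases}
G_{AA'}/\pi_{|A\cup A'|}& h\text{ injective on }A\cup A',\\
0&\text{otherwise.}
\end{cases}
\]
The average of $G_h$ over $h$ is $G$. We claim that $G_h\ge0$.

Call $A$ \emph{good} if $h$ is injective on it. Only rows and columns with good labels can be non-zero in $G_h$, and their diagonal blocks are $\id/\pi_{|A|}\ge\id$. It remains to show that the off-diagonal part $\Delta_h$ has norm at most one.

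Group the good labels according to their image under $h$. Fix two images $U,U'\subseteq[q]$ and put $H=h^{-1}(U\cap U')$. For good labels with $h(A)=U$ and $h(A')=U'$, the function $h$ is injective on $A\cup A'$ exactly when $A\cap H=A'\cap H$, and in that case $|A\cup A'|=|U\cup U'|$. The $(U,U')$ block of $\Delta_h$ is therefore
\[
\pi_{|U\cup U'|}^{-1}\sum_{C\subseteq H}P_C\,(G-\id)\,P'_C .
\]
Here $P_C$ selects the good labels with $h(A)=U$ and $A\cap H=C$, and $P'_C$ does the same for $U'$. The $P_C$ are mutually orthogonal, and so are the $P_C'$. Thus the block has norm at most $e^q\|G-\id\|$. There are at most $2^q$ groups, so $\|\Delta_h\|\le(2e)^q\|G-\id\|\le1$, which proves the claim.

By \eqref{eq:riesz}, $G$ is invertible. Set $\hat\Psi=\Psi G^{-1}$ and
\[
E_h=q^{-M}\big(\hat\Psi G_h\hat\Psi^\dagger+\id-\Psi G^{-1}\Psi^\dagger\big).
\]
Since $\hat\Psi G\hat\Psi^\dagger=\Psi G^{-1}\Psi^\dagger$ is the projector onto $\ran\Psi$, these operators form a POVM, and $\Psi^\dagger E_h\Psi=q^{-M}G_h$. If $i\ne j$ and $h(i)=h(j)$, then $(G_h)_{AA'}=0$ for all $A\ni i$ and $A'\ni j$. Now \eqref{eq:cover} gives the statement.
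\end{proof}

The second lemma is the tool for verifying \eqref{eq:riesz}. For independent random words $\bm x_1,\dots,\bm x_M$, we write $\E_I$ for the expectation over the words with index in $I$, the others being fixed.

\begin{lemma}\label{lem:norm}
Fix $L\ge1$ and $R,\delta,\gamma>0$. For each large $n$, let $\bm x_1,\dots,\bm x_M\in\XX^n$ be independent, with $M\le2^{nR}$, and put $\beta=2^{-\gamma n}/M$. For $B\in\PP_{2L}$, let $Z_B$ be a projector on $\HH^{\otimes n}$ depending only on $(\bm x_i)_{i\in B}$. Let $K$ be the block matrix
\begin{equation}\label{eq:K}
K_{AA'}=Z_AZ_{A'}(\id-Z_{A\cup A'}),\qquad A,A'\in\PP_L .
\end{equation}
Assume that, for all values of the words,
\begin{itemize}
\item[(a)] $Z_A$ and $Z_B$ commute whenever $A\subseteq B$;
\item[(b)] $\|K_{AA'}\|\le2^{-\delta n}$ for all $A,A'\in\PP_L$;
\item[(c)] $\|\E_IZ_B\|\le\beta^{|I|}$ whenever $I\subseteq B$ and $|I|\le L$.
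\end{itemize}
Then $\|K\|\to0$ in probability as $n\to\infty$.
\end{lemma}

The proof is a moment computation, given in Appendix~\ref{ap:norm}. The statement is in the spirit of the restricted invertibility theorem of Bourgain and Tzafriri \cite{BT}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume that the claimed bound is positive. Choose $R,\gamma,\varepsilon>0$ with
\[
R+\gamma+\varepsilon=R_\infty,\qquad(L+1)\gamma>\log d .
\]
This allows any positive $R$ below the bound. Let $P$ be optimal in \eqref{eq:lambda}, and draw $M=\lfloor2^{nR}\rfloor$ words $\bm x_i=(x_{i1},\dots,x_{in})$ with all letters i.i.d.\ according to $P$. Put $\beta=2^{-\gamma n}/M$.

\emph{Step 1: the projectors.} For a non-empty $Y\subseteq\XX$, let $\Pi_Y$ project onto $\bigcap_{x\in Y}\ran\Pi_x$, and put $T_Y=(\id+\Pi_Y)/2$. The operator $T_Y$ fixes $\ran\Pi_Y$ and strictly shortens every other vector. So $T_YT_{Y'}$ preserves the norm of a vector only if the vector lies in $\ran\Pi_{Y\cup Y'}$. By compactness there is $c\in(0,1)$ with
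\begin{equation}\label{eq:angle}
\|T_YT_{Y'}(\id-\Pi_{Y\cup Y'})\|\le c\qquad\forall\,Y,Y' .
\end{equation}
Fix $\theta>1$ with $c^\theta\le1/8$. Fix $z\in(0,1)$ with $z\le(2^{\varepsilon/2}-1)\lambda^{2L}$. Finally, put $\delta_s=\theta^{s-1}\delta$, where $\delta>0$ is so small that $z^{-\delta_{2L}}\le2^{\varepsilon/2}$.

For $B\in\PP_{2L}$, let $\Pi_{B,t}$ be the projector $\Pi_{\{x_{it}:\,i\in B\}}$ acting on the $t$-th tensor factor. Define
\begin{equation}
N_B=\sum_{t=1}^n(\id-\Pi_{B,t}),\qquad Z_B=\{N_B\le\delta_{|B|}\,n\},
\end{equation}
where the braces denote a spectral projector. Thus $Z_B$ tests whether the output is compatible with all the words of $B$ in all but a few positions. The tolerance grows quickly with $|B|$, as in Graf's partition of configuration space in $N$-body scattering \cite{Graf}.

\emph{Step 2: conditions (a)--(c).} If $A\subseteq B$, then $\Pi_{B,t}\le\Pi_{A,t}$ for every $t$. Hence $N_A$ and $N_B$ commute, which gives (a).

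If $A$ and $A'$ are nested, then $K_{AA'}=0$. Otherwise $B=A\cup A'$ has some size $s$ with $|A|,|A'|\le s-1$. Using (a), write
\[
K_{AA'}=\big(Z_A2^{N_A}\big)\big(2^{-N_A}2^{-N_{A'}}(\id-Z_B)\big)\big(2^{N_{A'}}Z_{A'}\big).
\]
Each outer factor has norm at most $2^{\delta_{s-1}n}$. The operator $2^{-N_A}2^{-N_{A'}}$ is a tensor product of operators $T_YT_{Y'}$. The $t$-th of these commutes with $\Pi_{B,t}$, is the identity on its range, and has norm at most $c$ on its kernel by \eqref{eq:angle}. Decomposing $\HH^{\otimes n}$ into the joint eigenspaces of the $\Pi_{B,t}$, we see that the middle factor has norm at most $c^{\delta_sn}\le2^{-3\delta_{s-1}n}$. Hence $\|K_{AA'}\|\le2^{-\delta_{s-1}n}\le2^{-\delta n}$, which is (b).

For (c), let $\emptyset\ne I\subseteq B$. If $i\in I$ and $|I|\ge2$, then
\[
\Pi_{I,t}\le\Pi_{\{i\},t}\,\Pi_{I\setminus\{i\},t}\,\Pi_{\{i\},t}.
\]
Independence and induction on $|I|$ give $\E\,\Pi_{I,t}\le\lambda^{|I|}\id$. Moreover,
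\[
Z_B\le z^{-\delta_{2L}n}z^{N_B}\le2^{\varepsilon n/2}\prod_{t=1}^n(\Pi_{I,t}+z\id).
\]
The positions are independent, so
\begin{equation}\label{eq:c}
\|\E_IZ_B\|\le2^{\varepsilon n/2}(\lambda^{|I|}+z)^n\le(2^{\varepsilon}\lambda^{|I|})^n\le\beta^{|I|}.
\end{equation}
This proves (c), without the restriction $|I|\le L$.

\emph{Step 3: choice of the code.} Taking $I=B$ in \eqref{eq:c}, we get
\[
\E\sum_{L<|B|\le2L}\Tr Z_B\le L\,d^n\,2^{-(L+1)\gamma n}\longrightarrow0 .
\]
The sum is a non-negative integer. Together with Lemma~\ref{lem:norm}, this shows that for all large $n$ there is a codebook with
\begin{equation}\label{eq:good}
Z_B=0\ \text{ for }L<|B|\le2L,\qquad\|K\|\le(2e)^{-2L}.
\end{equation}

\emph{Step 4: the pieces.} Fix such a codebook. For $A\in\PP_L$, let $J_A$ project onto the sum of the spaces $\ran Z_B$ with $A\subsetneq B\in\PP_{2L}$. By (a), $Z_A$ leaves each of these spaces invariant, so it commutes with $J_A$. Let $V_A$ be the range of the projector $Z_A(\id-J_A)$. Then
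\[
\ran Z_A\subseteq V_A+\sum_{B\supsetneq A}\ran Z_B .
\]
By \eqref{eq:good} and downward induction on $|A|$, the space $\ran Z_A$ is contained in the sum of the $V_B$ with $A\subseteq B\in\PP_L$. Since $\Pi_{\bm x_i}\le Z_{\{i\}}$, the inclusion \eqref{eq:cover} holds for $S_i=\ran\Pi_{\bm x_i}$.

Now take $v\in V_A$ and $v'\in V_{A'}$ with $A\ne A'$. The set $A\cup A'$ strictly contains $A$ or $A'$, so $Z_{A\cup A'}$ annihilates $v$ or $v'$. It also commutes with $Z_A$ and $Z_{A'}$. Therefore
\[
\braket{v|v'}=\bra{v}K_{AA'}\ket{v'} .
\]
As $K_{AA}=0$, the matrix $G-\id$ is the compression of $K$ to $\bigoplus_AV_A$, and \eqref{eq:good} implies \eqref{eq:riesz}. Lemma~\ref{lem:decoder} then provides a POVM satisfying \eqref{eq:zero} with $q=2L$.
\end{proof}

\begin{rem}
Lemma~\ref{lem:decoder} only needs $h$ to be $2L$-wise independent. If $L$ is a power of two and $M\ge2L$, one can use polynomials of degree less than $2L$ over a binary extension field. The feedback message then has $2L\lceil\log M\rceil$ bits.
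\end{rem}

\begin{rem}
The product structure of the codewords is essential. For arbitrary subspaces, no bound on $\|\sum_i\Pi_{S_i}\|$ controls the number of answers, in contrast with the commuting case. Take orthonormal vectors $w$ and $u_{ef}$, where $(e,f)$ ranges over ordered pairs of disjoint two-element subsets of $[M]$. Let $S_i$ be spanned by the $u_{ef}$ with $i\in e$ and the $u_{ef}+\eta w$ with $i\in f$. For small $\eta>0$ we have $\|\sum_i\Pi_{S_i}\|\le5$. If $q<M/3$, every $h$ is constant on some $e\cup f$. Zero error then forces $E_hu_{ef}=E_h(u_{ef}+\eta w)=0$. So $E_hw=0$ for all $h$, which is impossible for a POVM.
\end{rem}

\subsection{Matching bounds}

\begin{thm}\label{th:feedback}
Let $\WW$ be a CQ channel. If $\rho_x\rho_{x'}=0$ for some $x,x'\in\XX$, then
\begin{equation}
C_{0,F}(\WW)=C_{0,EF}(\WW)=R_\infty(\WW),
\end{equation}
and every smaller rate is achieved with a single classical feedback message. Otherwise both capacities vanish.
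\end{thm}

\begin{proof}
With two orthogonal outputs, the answer of a $2L$-ary query code can be sent without error in $\lceil\log2L\rceil$ further channel uses. Hence $C_{0,F}\ge C^{\rm qry}_{0,2L}$ for every $L$, and Theorems~\ref{th:converse} and~\ref{th:main} give the equalities.

For the last claim, \cite[Prop.~2]{DSW} states that $C_{0,EF}=0$ when the products $K_a^\dagger K_b$ of Kraus operators span all operators on the input. For a CQ channel this span is generated by the $\ket{x}\!\bra{x'}$ with $\rho_x\rho_{x'}\ne0$.
\end{proof}

Duan and Winter interpreted the Lov\'asz number $\vartheta$ \cite{Lovasz} as a worst-case capacity assisted by no-signalling correlations \cite[Th.~5]{DW}. Classical feedback can take the place of those correlations.

\begin{cor}
Let $\Gamma$ be a graph on $\XX$ that is not complete. Then $\log\vartheta(\Gamma)$ is the minimum of $C_{0,F}(\WW)$ over the CQ channels in which distinct non-adjacent letters have orthogonal outputs. A pure-state channel attains the minimum.
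\end{cor}

\begin{proof}
All these channels have $C_{0,F}=R_\infty$, and the minimum of $R_\infty$ is known to be $\log\vartheta(\Gamma)$ \cite{Dalai,DW}. Indeed, an optimal orthonormal representation is a pure-state channel with $R_\infty\le\log\vartheta(\Gamma)$. Conversely, for the optimal $\sigma$ in \eqref{eq:lambda}, the normalized Hilbert--Schmidt vectors $\Pi_x\sqrt\sigma$ form a representation with handle $\sqrt\sigma$ and value at most $1/\lambda$.
\end{proof}

\subsection{The sphere-packing exponent for pure states}

Let now $\rho_x=\proj{\psi_x}$ and $\rho_P=\sum_xP(x)\rho_x$. The sphere-packing exponent is \cite{Dalai}
\begin{align*}
E_{\rm sp}(R)&=\sup_{s\ge0}\,[E_0(s)-sR],\\
E_0(s)&=\max_P\big(-\log\Tr\rho_P^{1+s}\big).
\end{align*}
Ordinary codes achieve it above the critical rate \cite{BH}. At lower rates it is known to be achievable with activated no-signalling assistance \cite{OTB}. Let $P_e(n,R,q)$ be the least maximal error probability of a $q$-ary query code of length $n$ with $\lceil2^{nR}\rceil$ messages.

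\begin{thm}\label{th:pure}
Let $\WW$ be a pure-state channel and fix $q\ge2$. If $0<R<R_\infty$, then $P_e(n,R,q)=0$ for all large $n$. If $R>R_\infty$, then
\begin{equation}
\lim_{n\to\infty}-\frac1n\log P_e(n,R,q)=E_{\rm sp}(R).
\end{equation}
\end{thm}

\begin{proof}
The converse is proved in Appendix~\ref{ap:sp}. For achievability it suffices to take $q=2$. Fix $P$ and $\delta>0$, put $\tau=2^{-n(R+4\delta)}$, and let $Q=\{\rho_P^{\otimes n}\le\tau\}$. For every $s\ge0$,
\begin{equation}\label{eq:eps}
\epsilon:=\Tr[\rho_P^{\otimes n}(\id-Q)]\le\tau^{-s}\big(\Tr\rho_P^{1+s}\big)^n .
\end{equation}
We show that $P_e(n,R,2)\le2\epsilon$ for all large $n$ with $\epsilon\le1/4$. Optimizing \eqref{eq:eps} and letting $\delta\to0$ then gives the exponent. If $R+4\delta<R_\infty$ and $P$ is optimal in \eqref{eq:lambda}, then $\epsilon=0$, which gives the first claim.

The event $\|Q\psi_{\bm x}\|^2\ge1-2\epsilon$ has probability at least $1/2$ under $P^{\otimes n}$. Draw $M=2\lceil2^{nR}\rceil$ independent words conditioned on this event, and let $\phi_i$ be the normalization of $Q\psi_{\bm x_i}$. Then
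\[
\E\proj{\phi_i}\le4\,Q\rho_P^{\otimes n}Q\le4\tau\id .
\]
Put $Z_{\{i\}}=\proj{\phi_i}$. For $i\ne j$, put $Z_{\{i,j\}}=\id$ if $|\braket{\phi_i|\phi_j}|>2^{-\delta n}$, and $Z_{\{i,j\}}=0$ otherwise. Conditions (a) and (b) of Lemma~\ref{lem:norm} hold with $L=1$. By Markov's inequality, for any fixed $\phi_i$ the probability that $Z_{\{i,j\}}=\id$ is at most $4\tau2^{2\delta n}$. For large $n$ this is at most $2^{-\delta n}/M$, so (c) holds with $\gamma=\delta$.

Thus $\|K\|\to0$ in probability. The expected number of indices belonging to a pair with $Z_{\{i,j\}}=\id$ is at most $2^{-\delta n}M$. For some realization, deleting these indices leaves at least $M/2$ vectors whose Gram matrix satisfies $\|G-\id\|\le\|K\|\le(2e)^{-2}$. Lemma~\ref{lem:decoder}, with $S_i=V_{\{i\}}=\mathbb{C}\phi_i$, gives a binary query decoder that makes no errors on the $\phi_i$. Its operators satisfy $F_i\ge\proj{\phi_i}$. On the true signal it therefore succeeds with probability at least $|\braket{\phi_i|\psi_{\bm x_i}}|^2\ge1-2\epsilon$.
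\end{proof}

\begin{rem}
Theorem~\ref{th:pure} concerns pure states and query codes. We do not determine the error exponent for mixed states, nor for unrestricted feedback.
\end{rem}

\section{Feedback versus lists}\label{sec:examples}

\subsection{The trine channel}

The trine channel $\mathcal T$ has three coplanar output vectors at angles of $120^\circ$. By \cite{DGL}, $C_{0,L}(\mathcal T)=\log(3/2)$ for every $L\ge2$. By Theorem~\ref{th:pure}, one yes/no question raises the zero-error rate to $R_\infty(\mathcal T)=1$, the capacity of a noiseless qubit.

To dispense with the noiseless link, add a fourth output vector orthogonal to the plane. The resulting channel $\mathcal T'$ has $\lambda=1/3$, and its confusability graph consists of two disjoint cliques. Its matrix of absolute overlaps is positive semi-definite. For such channels and $L\ge2$, \cite[Cor.~8]{DGL} gives $C_{0,L}=-\log\min_P\sum_{x,x'}P(x)P(x')|\braket{\psi_x|\psi_{x'}}|$. Here the minimum is $\min_p[\frac23p^2+(1-p)^2]=\frac25$. Hence, for every $L\ge2$,
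\begin{equation}
\begin{gathered}
C_{0,1}(\mathcal T')=\log2,\qquad C_{0,L}(\mathcal T')=\log\tfrac52,\\
C_{0,F}(\mathcal T')=\log3 .
\end{gathered}
\end{equation}
So the classical equality between the feedback capacity and the large-list capacity fails.

\subsection{List codes with entanglement}

In an entanglement-assisted list code, the parties share a finite-dimensional state. The sender obtains the input word by a measurement that depends on the message. The receiver measures its share together with the channel output.

Let $\mathcal S_k$ be the following channel. On input $x\in\{\pm1\}^{2k}$, it chooses a uniformly random $T\subseteq[2k]$ of size $k$. It outputs $T$ in a classical register, together with $k^{-1/2}\sum_{a\in T}x(a)\ket{a}$. Taking $P$ uniform in \eqref{eq:lambda} shows that $R_\infty(\mathcal S_k)\ge\log k$.

\begin{thm}
There is an absolute constant $C$ such that every entanglement-assisted zero-error code for $\mathcal S_k$ with length $n$, $M$ messages and list size $L$ satisfies
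\begin{equation}
\frac1n\log\frac ML\le\frac12\log k+\log C .
\end{equation}
\end{thm}

\begin{proof}
The trace norm has cotype two \cite{TJ}: for an absolute $c_0>0$, any matrices $X_j$ and independent uniform signs $\xi_j$,
\[
\E\Big\|\sum_j\xi_jX_j\Big\|_1\ge c_0\Big(\sum_j\|X_j\|_1^2\Big)^{1/2}.
\]
Let $Y_1,\dots,Y_{2k}$ be matrices with mean $\bar Y$, and put $m=\E_T\|\frac1k\sum_{a\in T}Y_a\|_1$. Generate $T$ by splitting $[2k]$ into random pairs $\{a_j,b_j\}$ and picking one element from each pair. Then
\[
\frac1k\sum_{a\in T}Y_a=\bar Y+\frac1{2k}\sum_{j=1}^k\xi_j(Y_{a_j}-Y_{b_j}).
\]
Convexity gives $m\ge\|\bar Y\|_1$. Symmetry of the signs, cotype and the Cauchy--Schwarz inequality give
\[
m\ge\frac{c_0}{2\sqrt k}\,\E\|Y_{a_1}-Y_{b_1}\|_1\ge\frac{c_0}{2\sqrt k}\,\E_a\|Y_a-\bar Y\|_1,
\]
with $a$ uniform on $[2k]$. Combining the two, with $C=1+2/c_0$,
\begin{equation}\label{eq:cotype}
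m\ge(C\sqrt k)^{-1}\,\E_a\|Y_a\|_1 .
\end{equation}

We may take the shared state to be a pure state $\ket\phi$, with marginal $\alpha$ at the sender, and the encoding measurements $\{P^i_{\bm x}\}$ to be projective. For $\bm a\in[2k]^n$, the operator $U^i_{\bm a}=\sum_{\bm x}\prod_tx_t(a_t)P^i_{\bm x}$ is a Hermitian unitary. Given $\bm T=T_1\times\dots\times T_n$, the receiver's state for message $i$ is purified by $k^{-n/2}\sum_{\bm a\in\bm T}U^i_{\bm a}\ket\phi\ket{\bm a}$. By Uhlmann's theorem, the root fidelity between the receiver's states for messages $i$ and $j$ is
\[
f_{ij}=\E_{\bm T}\Big\|k^{-n}\sum_{\bm a\in\bm T}U^i_{\bm a}\,\alpha\,U^j_{\bm a}\Big\|_1 .
\]
Every summand has trace norm one. Applying \eqref{eq:cotype} to one position at a time gives $f_{ij}\ge(C\sqrt k)^{-n}$.

We conclude as in \cite[Th.~6]{DGL}. Let $p(\ell|i)$ be the probability of the list $\ell$ given message $i$; it vanishes unless $i\in\ell$. Measurements do not decrease fidelity, so
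\[
M^2(C\sqrt k)^{-n}\le\sum_{i,j}f_{ij}\le\sum_\ell\Big(\sum_{i\in\ell}\sqrt{p(\ell|i)}\Big)^2\le LM .\qedhere
\]
\end{proof}

\appendices

\section{Proof of Lemma~\ref{lem:norm}}\label{ap:norm}

By (a), $K$ is Hermitian, so $\|K\|^r\le\Tr K^r$ for even $r$. Expand this trace as a sum over closed walks $A_0,A_1,\dots,A_r=A_0$ in $\PP_L$. Fix a walk and set
\[
X=K_{A_0A_1}\cdots K_{A_{r-1}A_r},\qquad\mathcal J=\Big(\bigcup_tA_t\Big)\setminus A_0 .
\]
By (b), $\|X\|\le2^{-\delta nr}$. We claim that also, for any fixed words in $A_0$,
\begin{equation}\label{eq:walk}
\|\E_{\mathcal J}X\|\le2^r\beta^{|\mathcal J|}.
\end{equation}
We will gain a factor $\sqrt\beta$ at the first occurrence of each index and another at its last, much as in moment proofs of the non-commutative Khintchine inequality \cite{Buchholz}.

Let $O_t$ be the set of indices in $\mathcal J$ that occur in the walk at some time $\le t$ and at some time $\ge t$. Then $O_0=O_r=\emptyset$ and $A_t\subseteq O_t\cup A_0$. Put
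\begin{align*}
I_t&=O_t\setminus O_{t-1}\subseteq A_t\setminus A_{t-1},\\
I'_t&=O_{t-1}\setminus O_t\subseteq A_{t-1}\setminus A_t .
\end{align*}
Both $(I_t)_t$ and $(I'_t)_t$ partition $\mathcal J$. For a fixed vector $v$, define
\[
f_r=v,\qquad f_{t-1}=\E_{I_t}[K_{A_{t-1}A_t}f_t].
\]
By induction, $f_t$ depends only on the words in $O_t$, apart from the fixed ones. The first $t-1$ factors of $X$ do not involve $I_t$, so $f_0=(\E_{\mathcal J}X)v$.

Write $\|f\|_2^2=\E\|f\|^2$, where $\E=\E_{\mathcal J}$. Fix $t$ and abbreviate $g=f_{t-1}$, $f=f_t$, $A=A_{t-1}$, $A'=A_t$, $B=A\cup A'$, $I=I_t$ and $I'=I'_t$. Then $g$ and $Z_A$ do not depend on the words in $I$, while $f$ and $Z_{A'}$ do not depend on those in $I'$. In particular,
\begin{equation}\label{eq:two}
\|g\|_2^2=\E\langle Z_Ag,Z_{A'}f\rangle-\E\langle g,Z_AZ_{A'}Z_Bf\rangle .
\end{equation}

The first term equals $\E\langle\E_{I'}[Z_Ag],\E_I[Z_{A'}f]\rangle$. For a unit vector $u$ that does not depend on the words in $I$, the Cauchy--Schwarz inequality and (c) give
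\[
|\E_I\langle Z_{A'}u,f\rangle|^2\le\beta^{|I|}\,\E_I\|f\|^2 .
\]
Hence $\|\E_I[Z_{A'}f]\|_2\le\beta^{|I|/2}\|f\|_2$. In the same way, $\|\E_{I'}[Z_Ag]\|_2\le\beta^{|I'|/2}\|g\|_2$.

By (a), the second term of \eqref{eq:two} has modulus at most $\|Z_Bg\|_2\|Z_Bf\|_2$. Averaging first over $I$ and using (c), we get $\|Z_Bg\|_2^2\le\beta^{|I|}\|g\|_2^2$. Averaging first over $I'$, we get $\|Z_Bf\|_2^2\le\beta^{|I'|}\|f\|_2^2$.

Altogether,
\[
\|f_{t-1}\|_2\le2\,\beta^{(|I_t|+|I'_t|)/2}\,\|f_t\|_2 ,
\]
and multiplying over $t$ proves \eqref{eq:walk}.

The number of walks with $|\mathcal J|=j$ is at most $M^{L+j}(rL)^{rL}$, and $j\le rL$. Choose an integer $j_0$ with $\gamma j_0>\log d+LR$, and then an even $r$ with $\delta r>\log d+(L+j_0)R$. Use the bound on $\|X\|$ when $j\le j_0$ and \eqref{eq:walk} when $j>j_0$. Since $M\beta=2^{-\gamma n}$, we obtain
\[
\E\Tr K^r\le\kappa\,d^nM^L\big(M^{j_0}2^{-\delta nr}+2^{-\gamma nj_0}\big),
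\]
where the expectation is now over all words and $\kappa$ depends only on $r$ and $L$. The right-hand side tends to zero, and Markov's inequality completes the proof.\hfill$\square$

\section{The converse in Theorem~\ref{th:pure}}\label{ap:sp}

This is the sphere-packing argument of \cite{SGB,Dalai}, arranged so that it uses only \eqref{eq:F}. Consider codes with maximal error probabilities $\epsilon_n$, along any subsequence of lengths. Keep a subcode of $M'\ge2^{nR}(n+1)^{-|\XX|}$ words of one type. Passing to a further subsequence, assume that these types converge to some $P$.

For any projector $Q$, splitting $\psi_{\bm x_i}=F_i\psi_{\bm x_i}+(\id-F_i)\psi_{\bm x_i}$ gives $\|Q\psi_{\bm x_i}\|\le\sqrt{\Tr QF_i}+\sqrt{\epsilon_n}$. By \eqref{eq:F},
\begin{equation}\label{eq:oneshot}
\frac1{M'}\sum_i\|Q\psi_{\bm x_i}\|^2\le2\epsilon_n+\frac{2q\Tr Q}{M'} .
\end{equation}

Let $s>0$ and $u=s/(1+s)$. We have $2^{-E_0(s)/(1+s)}=\min_{P'}\|\rho_{P'}\|_{1+s}\ge\lambda$. By duality of Schatten norms and the minimax theorem, there is a state $\sigma_s$ with
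\[
\bra{\psi_x}\sigma_s^u\ket{\psi_x}\ge2^{-E_0(s)/(1+s)}\qquad\forall x\in\XX .
\]
Let $\ket y$ and $\sigma_s(y)$ be its eigenvectors and eigenvalues. Define the classical channels $w_s(y|x)=|\braket{y|\psi_x}|^2$ and $v_s(y|x)\propto w_s(y|x)\sigma_s(y)^u$. Let $D_s$ and $a_s$ be the means of $\log(v_s/w_s)$ and $-\log\sigma_s(y)$ under $P(x)v_s(y|x)$. Both are non-negative, and $D_s+ua_s\le E_0(s)/(1+s)$. Equivalently,
\begin{equation}\label{eq:tilt}
D_s+s(D_s+a_s)\le E_0(s)\le(1+s)R_\infty .
\end{equation}

Fix $R'\in(R_\infty,R)$ and $0<\eta<(R-R')/2$. By \eqref{eq:tilt}, there is a least positive multiple $s$ of $\eta$ with $D_s+a_s\le R'$. If $s=\eta$, put $\varsigma=s$. Otherwise, let $\varsigma$ be a random element of $\{s-\eta,s\}$ with $\E[D_\varsigma+a_\varsigma]=R'$. Put $D=\E D_\varsigma$ and $a=\E a_\varsigma$. In both cases $D+a\le R'$. Since $E_0$ is non-decreasing, \eqref{eq:tilt} also gives
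\[
D\le E_0(s)-(s-\eta)R'\le E_{\rm sp}(R')+\eta R' .
\]

Take independent copies $\varsigma_1,\dots,\varsigma_n$ and set $Q=\{\bigotimes_t\sigma_{\varsigma_t}\ge2^{-n(a+\eta)}\}$, so that $\Tr Q\le2^{n(a+\eta)}$. Fix a word of the subcode and draw $y_t$ from $v_{\varsigma_t}(\cdot|x_{it})$. By Chebyshev's inequality, for large $n$ the two bounds
\[
\prod_t\sigma_{\varsigma_t}(y_t)\ge2^{-n(a+\eta)},\quad\prod_t\frac{w_{\varsigma_t}(y_t|x_{it})}{v_{\varsigma_t}(y_t|x_{it})}\ge2^{-n(D+\eta)}
\]
hold together with probability at least $1/2$. Changing measure, $\E\|Q\psi_{\bm x_i}\|^2\ge\frac122^{-n(D+\eta)}$. Now average \eqref{eq:oneshot} over $Q$. Its last term is negligible because $D+a+2\eta<R$. Hence
\[
\limsup_n-\frac1n\log\epsilon_n\le E_{\rm sp}(R')+\eta R'+\eta .
\]
The function $E_{\rm sp}$ is convex, and finite on $(R_\infty,\infty)$ by \eqref{eq:tilt}, so it is continuous there. Letting $\eta\to0$ and $R'\to R$ completes the proof.\hfill$\square$

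\end{document}
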